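# Optimal Leading Constants for Online Insertion into Evolutionary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many triplet experiments are needed to insert species, one at a time, into an evolutionary tree of degree $d$ with $N$ species. We give a deterministic algorithm that uses $\lfloor d/2\rfloor(\log_{2\lfloor d/2\rfloor}N+O(1))$ experiments per insertion. For every $d\ge3$ this improves the leading constant of Brodal, Fagerberg, Pedersen and Östlin, with the same running time. When $d$ is known and the input is fixed in advance, a zero-error randomized algorithm uses $\rho_d\log_2N+O(d)$ experiments in expectation for every $d\ne14$. Here $\rho_d=1$ for $d\le13$, and $\rho_d\sim d/(4\log_2 d)$ is asymptotically half the previous constant. Among algorithms that place each species before the next arrives, both bounds are optimal up to an additive $O(d)$ per insertion, even in the amortized sense. For $d=14$ our upper and lower bounds on the randomized constant differ by less than two percent.

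## 1 Introduction

An evolutionary tree records how a set of species has descended from a common ancestor. It is a rooted tree whose leaves are the species and whose internal nodes have at least two children. Its degree is the largest number of children of a node. In the experiment model of Kannan, Lawler and Warnow [9] the tree is unknown, and an experiment on three species returns the tree they induce. The outcome is $((a,b),c)$ if $a$ and $b$ have a common ancestor that is not an ancestor of $c$, and it is $(a,b,c)$ if no pair is distinguished in this way.

In this paper we consider the problem of maintaining the tree as new species become available. An algorithm is *online* if it experiments only on species that have arrived, and determines the correct tree on these species before the next one arrives. Throughout, $\log$ has base two, $d\ge2$, and the constants in $O$-notation are absolute.

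For binary trees, insertion by repeated experiments at a centroid goes back to Pearl and Tarsi [11] and Kannan et al. [9]. It uses about $\log N$ experiments in a tree with $N$ species; see also Emamjomeh-Zadeh and Kempe [5]. For degree $d$, Lingas, Olsson and Östlin [10] construct a tree on $n$ species with $O(nd\log n)$ experiments. The best previous bound for insertions that we know of is due to Brodal, Fagerberg, Pedersen and Östlin [3, Lemma 6 and Theorem 3]. After $O(n)$ preprocessing of a tree with $n$ species, they perform $m$ insertions in time $O(md\log_d(n+m))$. An insertion uses at most
$$\lceil d/2\rceil\bigl(\log_{2\lceil d/2\rceil-1}N+O(1)\bigr)$$
experiments for $d>2$, and $\log N+O(1)$ for $d=2$. They also prove that every deterministic construction algorithm, online or not, needs $(d-1)n(\log_d(n/2)-1)/6$ experiments. For large $d$ their bounds are a factor of about three apart.

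We determine the optimal leading constant of online insertion, for every degree in the deterministic case and for every degree but one in the randomized case. Define
$$G(k)=\sum_{i=1}^k\Bigl\lceil \frac i2\Bigr\rceil=\Bigl\lfloor\frac{(k+1)^2}4\Bigr\rfloor,\qquad
\delta_d=\frac{\lfloor d/2\rfloor}{\log(2\lfloor d/2\rfloor)},\qquad
\rho_d=\max\Bigl\{1,\frac{G(d)-1}{d\log d}\Bigr\}.$$
Let $\bar\rho_d=\rho_d$ for $d\neq14$, and let $\bar\rho_{14}=G(14)/(14\log14)$.

Our deterministic algorithm uses at most $\delta_d\log N+O(d)$ experiments for every insertion and need not know $d$. Our randomized algorithm is given $d$ and never errs. On any input fixed in advance, it uses at most $\bar\rho_d\log N+O(d)$ experiments per insertion in expectation. Both have the time bounds of [3]. For the randomized algorithm the time is expected, and we count real arithmetic, logarithms and biased coin tosses as unit-cost operations.

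Conversely, for all $n$ and $m$, deterministic online algorithms need $m(\delta_d\log(n+m)-O(d))$ experiments for $m$ insertions. Zero-error randomized online algorithms need $m(\rho_d\log(n+m)-O(d))$ in expectation. The table shows the coefficients of $\log N$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 13 | 16 | 64 |
|---|---|---|---|---|---|---|---|---|---|
| Brodal et al. | 1 | 1.262 | 1.262 | 1.292 | 1.292 | 1.425 | 1.892 | 2.048 | 5.354 |
| deterministic, $\delta_d$ | 1 | 1 | 1 | 1 | 1.161 | 1.161 | 1.674 | 2 | 5.333 |
| randomized, $\rho_d$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1.109 | 2.747 |

To first order, insertion is thus as cheap as in a binary tree exactly up to degree 5, and with randomization exactly up to degree 13.

The results have two limitations. For $d=14$ we only place the randomized constant between $\rho_{14}\approx1.032$ and $\bar\rho_{14}\approx1.051$. Also, while our upper bounds apply to constructing a tree from scratch, our lower bounds do not cover algorithms that may postpone the placement of species.

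Like [3, 10], we search by testing the children of a separator node in pairs. The deterministic saving comes from moving the separator before all its children have been tested, and from inferring the last child instead of testing it. Inferring the last child has a counterpart in Hein's algorithm for distance queries [8], analyzed by Gardiner et al. [6].

Bastide and Groenland [2] showed, also for distance queries, that testing neighbors in random order roughly halves the cost of a separator search. To reach the optimal constant, we draw the order using the transfers of Hardy, Littlewood and Pólya [7]. For large even degrees we also replace the last experiment at a node by experiments from the next level. Our randomized lower bound uses the view of [2] that a leaf is a string revealed one symbol at a time, together with a potential function that gives the sharp constant. The running time is obtained by partial rebuilding in layers, following [3] and Andersson and Lai [1].

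Section 2 shows how to narrow down the location of a new species within a region of the tree. Section 3 turns this into the two algorithms. Sections 4 and 5 prove the deterministic and the randomized lower bound.

## 2 Separating Regions

Let $T$ be an evolutionary tree of degree at most $d$, with an extra edge above its root. In Sections 2 and 3, *node* means internal node. A new species $x$ either becomes a child of a node, or is attached to a new node subdividing an edge. We call this node or edge the *position* of $x$ in $T$. The positions form a tree in which each node is adjacent to its incident edges. A *branch* of a node $v$ consists of an edge from $v$ to a child, together with all positions below that edge.

An *experiment at $v$* is an experiment on $x$ and two species $a,b$ of $T$ with least common ancestor $v$. It *tests* the branches of $v$ leading to $a$ and $b$.

**Fact 1** *The outcome is $((x,a),b)$ if the position of $x$ is in the branch leading to $a$, and symmetrically for $b$. It is $(x,a,b)$, called "neither", if the position is $v$ or is in another branch of $v$. Otherwise it is $((a,b),x)$, called "up". Each of these four sets of positions is connected.*

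**Definition 1** *A region $R$ is a nonempty connected set of positions. Its size $|R|$ is its number of nodes. For $|R|=s\ge1$ and $0<\alpha\le1/2$, the $\alpha$-separator of $R$ is the lowest node $v\in R$ with more than $(1-\alpha)s$ nodes of $R$ at or below it. The lower branches of $R$ at $v$ are the nonempty intersections of $R$ with the branches of $v$. The other positions of $R\setminus\{v\}$ form the upper part.*

The nodes of $R$ with more than $(1-\alpha)s$ nodes of $R$ at or below them form a path, so the separator is unique. The upper part has size less than $\alpha s$, and each lower branch has size at most $(1-\alpha)s$.

**Definition 2** *A step for a region $R$ of size $s$ is a list of experiments, performed in order until the outcome differs from "neither" or the list ends. Its parts are the classes of positions of $R$ that give the same outcomes. A step is $\gamma$-efficient with prices $p(z)\le d$ if all parts have size at most $1+8s/15$, and for every possible position $z\in R$ of the new species, the part containing $z$ has size at most*
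$$1+s\cdot2^{-p(z)/\gamma}.\tag{1}$$

By Fact 1 all parts are regions. Our steps are built from *scans*. Given an order of the lower branches at $v$, the $i$th experiment of a scan tests branches number $2i-1$ and $2i$. If the latter does not exist, any other branch of $v$ is used in its place. Only the first experiment of a scan can have outcome "up".

### 2.1 Deterministic Steps

**Lemma 1** *Every region of size $s\ge16$ has a $\delta_d$-efficient step in which the price of a position is the number of experiments performed for it. If the region has $P$ positions, the step can be computed in time $O(P\log P)$ without knowledge of $d$.*

*Proof.* Let $j=\lfloor d/2\rfloor$ and $\lambda=2^{1/\delta_d}=(2j)^{1/j}$. Since $(2i)^{1/i}$ is nonincreasing on the positive integers,
$$\lambda^i\le2i\qquad\text{for }1\le i\le j.\tag{2}$$

A *short scan* of $k$ lower branches takes them by nonincreasing size and has only $\max\{1,\lfloor k/2\rfloor\}\le j$ experiments. We start a short scan at the $1/2$-separator $v$ of the region. Let its lower branches be $B_1,\dots,B_k$ in this order. After $l\ge1$ outcomes "neither", the remaining region is
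$$Q_l=\{v\}\cup B_{2l+1}\cup\dots\cup B_k.$$
If the scan has another experiment and $|B_{2l+1}|>|Q_l|/2$, we abandon it. We then finish the step with a short scan of $Q_l$ at the $1/2$-separator $v'$ of $Q_l$, which lies in $B_{2l+1}$. This second scan is never abandoned.

We show that a part reached after $p$ experiments has size at most $1+s\lambda^{-p}$. By the order of the branches,
$$s\ge2l\,|B_{2l+1}|+|Q_l|.\tag{3}$$
Suppose first that the step ends in the scan at $v$.

1. If the first outcome is not "neither", the part has size at most $s/2$.
2. If experiment $l+1\ge2$ identifies a branch, then $|Q_l|\ge2|B_{2l+1}|$. By (3) the branch has size at most $s/(2l+2)$.
3. If all $l$ experiments of the scan give "neither", the part consists of $v$ and at most the branch $B_{2l+1}$. Its size is at most $1+s/(2l+1)$.

Now suppose that we move to $v'$ after $l$ experiments. Then $l+1\le j$, and (3) gives $|Q_l|\le s/(l+1)$. All lower branches at $v'$ lie in $B_{2l+1}$, which has size at most $s/(2l+1)$.

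4. If the first outcome at $v'$ is not "neither", then $p=l+1$ and the part has size at most $|Q_l|/2\le s/(2l+2)$.
5. If all $i$ experiments at $v'$ give "neither", then $p=l+i$ and the part has size at most $1+s/((2l+1)(2i+1))$.
6. If experiment $i\ge2$ at $v'$ identifies a branch, then $p=l+i$ and the part has size at most $s/((2l+1)(2i-1))$.

In Cases 1–5 the claim follows from (2). In Case 6, inequality (2) bounds $\lambda^{l+i}$ both by $2l\cdot2i$ and by $(2l+2)(2i-2)$. The mean of these two bounds is $(2l+1)(2i-1)-1$, which proves the claim.

In all cases the part has size at most $1+s/2$, and $p\le2j\le d$. Computing the step takes a constant number of traversals and sorts. □

### 2.2 Randomized Steps

In this subsection $d$ is a known bound on the degree, valid also after the insertion. A node with $d$ children is therefore not a possible position. We write $\rho=\bar\rho_d$. The first lemma is the transfer argument for majorization from [7], in a form that produces a random order.

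**Lemma 2** *Let $b_1\le\dots\le b_k$ and $c_1,\dots,c_k$ satisfy $\sum_{i\le l}c_i\le\sum_{i\le l}b_i$ for all $l$. In time $O(k)$ we can draw a permutation $\pi$ with $\mathrm E[c_{\pi(i)}]\le b_i$ for all $i$.*

*Proof.* Start with the identity, and let $y_i$ denote the current value of $\mathrm E[c_{\pi(i)}]$. We keep the invariant that each prefix sum of $y$ is at most that of $b$.

Let $j$ be the smallest index with $y_j>b_j$. By the invariant, the smallest index $i$ with $y_i<b_i$ is less than $j$, so $y_i<b_i\le b_j<y_j$. Put $\eta=\min\{b_i-y_i,\,y_j-b_j\}$. Using a fresh coin, exchange $\pi(i)$ and $\pi(j)$ with probability $\eta/(y_j-y_i)$. This raises $y_i$ and lowers $y_j$ by $\eta$.

Prefixes ending before $j$ still satisfy $y\le b$ term by term, and the other prefix sums are unchanged. One more index now has $y$ equal to $b$ and is never chosen again. Since $i$ and $j$ only move forward, the process ends in time $O(k)$. □

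**Lemma 3**

1. *$G(l)\le\rho\,l\log l$ for $2\le l<d$, and also for $l=d$ if $d$ is even and at most 14.*
2. *If $d\ge16$, then $\rho\ge71/64$, and $G(l)+\min\{3,l-2\}\le\rho\,l\log l$ for $3\le l\le d-2$.*

*Proof.* Let $r(l)=(G(l)-1)/(l\log l)$. For $l\ge13$ and $t\in\{1,2\}$,
$$\frac{(l+t)\log(l+t)}{l\log l}\le\Bigl(1+\frac tl\Bigr)\Bigl(1+\frac t{l\ln l}\Bigr)\le1+\frac{1.45\,t}l.$$
We have $G(l)\le(l+1)^2/4$, $G(l+1)\ge G(l)+(l+1)/2$ and $G(l+2)=G(l)+l+2$. Hence
$$\frac{G(l+1)-1}{G(l)}\ge1+\frac{2(l-1)}{(l+1)^2}\ge1+\frac{1.45}l\qquad(l\ge13),$$
$$\frac{G(l+2)-1}{G(l)+3}\ge1+\frac{4(l-2)}{(l+1)^2+12}\ge1+\frac{2.9}l\qquad(l\ge15).$$
It follows that $G(l)\le r(l+1)\,l\log l$ for $l\ge13$, and that $G(l)+3\le r(l+2)\,l\log l$ for $l\ge15$. The first inequality shows that $r$ is increasing from 13 on. This proves Claim 1 for $13\le l<d$ and Claim 2 for $l\ge15$. It also gives $\rho\ge r(16)=71/64$ for $d\ge16$.

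The case $l=d=14$ is the definition of $\bar\rho_{14}$. The remaining cases follow from the table, using $\rho\ge1$ in Claim 1 and $\rho\ge71/64$ in Claim 2.

| $l$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $G(l)$ | 2 | 4 | 6 | 9 | 12 | 16 | 20 | 25 | 30 | 36 | 42 | 49 | 56 |
| $l\log l\ge$ | 2 | 4.7 | 8 | 11.6 | 15.5 | 19.6 | 24 | 28.5 | 33.2 | 38 | 43 | 48.1 | 53.3 |

□

We now describe the step for a region of size $s\ge16$. Let $\alpha=7/15$ if $d$ is even and at least 16, and let $\alpha=1/2$ otherwise. Let $v$ be the $\alpha$-separator, with lower branches $B_1,\dots,B_k$ by nonincreasing size. Branch $B_i$ is put in *slot* $\pi(i)$, for a random permutation $\pi$ chosen below. There are three types of step.

- **Type A: $k<d$, or $k=d$ is even and at most 14.** We scan the slots in order, with $\lceil k/2\rceil$ experiments.
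- **Type B: $k=d$ is odd.** We do the same but omit the last experiment. The branch in the last slot forms one part together with $v$.
- **Type C: $k=d$ is even and at least 16.** The slots form $d/2$ consecutive pairs. We choose one of the last seven pairs, uniformly and independently of $\pi$, and move it to the end. We then scan with $d/2$ experiments.

The *charge* of a position is the number of experiments performed for it, except that the last experiment of a Type C step counts only $1/2$. The price of a position is its expected charge, plus $3/14$ if $\alpha=7/15$ and the position is in the upper part. Section 3.1 shows how to execute the steps so that these prices pay for the experiments actually made.

**Lemma 4** *The permutation $\pi$ can be drawn so that the step is $\rho$-efficient for every outcome of the coin tosses. For a region with $P$ positions, the step is computed in time $O(P\log P)$.*

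*Proof.* Let $c_t$ be the expected charge of a branch placed in slot $t$, and let $C_l=c_1+\dots+c_l$. We claim that
$$C_1=1,\qquad C_l\le\rho\,l\log l\quad\text{for }2\le l\le k.\tag{4}$$
For Type A we have $C_l=G(l)$, and Lemma 3 applies. Type B is the same except that $C_d=G(d)-1$, for which (4) holds by the definition of $\rho$.

For Type C let $h=d/2\ge8$, and consider pair number $t=h-7+a$, where $1\le a\le7$. Its charge is $h-1/2$ with probability $1/7$, it is $t-1$ with probability $(a-1)/7$, and it is $t$ otherwise. The expectation is $t+(15-4a)/14$. The last seven pairs thus deviate from Type A by
$$\tfrac{11}{14},\ \tfrac7{14},\ \tfrac3{14},\ -\tfrac1{14},\ -\tfrac5{14},\ -\tfrac9{14},\ -\tfrac{13}{14}$$
per slot. The first pair is not among them, so $C_1=1$ and $C_l\le G(l)+\min\{3,l-2\}$ for $l\ge2$. Moreover $C_{d-1}<G(d-1)$ and $C_d=G(d)-1$. Lemma 3 and the definition of $\rho$ now give (4).

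Set $b_i=\min\{d,\ \rho\log(s/|B_i|)\}$, with $b_i=d$ if $|B_i|=0$. These numbers are nondecreasing. We have $b_1\ge1$, because $|B_1|\le(1-\alpha)s$ and $\frac{71}{64}\log\frac{15}8>1$. If $b_l<d$, the inequality of arithmetic and geometric means gives $b_1+\dots+b_l\ge\rho\,l\log l$. Every remaining $b_i$ equals $d$ and is at least $c_i$. By (4) we may therefore draw $\pi$ using Lemma 2.

The positions in $B_i$ then have a price $p\le b_i$, so $|B_i|\le s2^{-p/\rho}$. Their part is $B_i$ or $B_i\cup\{v\}$, and (1) holds. The upper part has size less than $\alpha s$. Its price is 1 if $\alpha=1/2$, and $17/14$ otherwise. It satisfies (1) because $\rho\ge1$ and $\frac{71}{64}\log\frac{15}7>\frac{17}{14}$. Finally, $v$ is a possible position only if $k<d$, and its part is then $\{v\}$. All prices are at most $d$, and all parts have size at most $1+8s/15$. □

## 3 Algorithms for Maintaining Evolutionary Trees

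We treat the two algorithms together. In the deterministic case, $d$ denotes the current degree of the whole tree (at least 2) and $\gamma=\delta_d$. In the randomized case, $d$ is the given bound and $\gamma=\bar\rho_d$. In both cases $\gamma$ never decreases, and
$$\frac d{4\log d}\le\gamma=O\Bigl(\frac d{\log d}\Bigr).\tag{5}$$
A *search* finds the position of a species without inserting it. Logarithmic factors in time bounds are understood to be at least one.

### 3.1 Maintaining Search Trees

The *search tree* of a region of size less than 16 is a leaf storing its positions. For a larger region it is a vertex storing a step from Lemma 1 or Lemma 4, whose children are the search trees of the parts. A search follows the steps from the region of all positions down to a leaf. There it tests all branches of the at most 15 remaining nodes, which determines the position with $O(d)$ experiments.

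The last experiment of a Type C step is handled differently. When it is reached, the position of $x$ lies in one of two lower branches, since the separator has $d$ children. We postpone the experiment and *try* the two corresponding children of the search tree in uniformly random order.

To try a child, we perform the first experiment of its step. This experiment is at a node inside the child's branch. Any outcome other than "up" therefore proves that $x$ belongs to that child, and we continue there at once. If both outcomes are "up", or the child to be tried is a leaf, we perform the postponed experiment and continue in the child it identifies. An outcome obtained in a trial is reused when the search enters that child.

**Lemma 5** *A search tree for $N$ species can be built in time $O(N\log^2N)$ and maintained in amortized time $O(d^5\log^5N)$ per insertion. A search uses at most $\gamma\log N+O(d)$ experiments and $O(\gamma\log N+d)$ time. In the randomized case the search bounds hold in expectation, for any input fixed in advance.*

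*Proof.* *Maintenance.* Regions at the same depth are disjoint, and sizes decrease geometrically with depth. A region with $P$ positions is therefore processed in time $O(P\log^2P)$.

An insertion at position $z$ replaces $z$ by at most four positions, including at most one new node. All of them behave like $z$ in every stored experiment, so only the regions on the search path change. A vertex built for a region of size $s\ge16$ receives the threshold
$$\theta=\lceil s/(d^4\log^2s)\rceil,$$
and a leaf receives threshold one. Each vertex counts the insertions into its region. After an insertion we rebuild the subtree of the highest vertex whose count has reached its threshold.

A non-leaf vertex then has $O(ds)$ positions. Charging $O(d^5\log^4N)$ to each of the $\theta$ insertions pays for the rebuilding, where $d$ and $N$ are the values when the vertex was built. A leaf has $O(d)$ positions and is covered by the same charge. We see next that search paths have length $O(\log N)$, which gives the amortized bound.

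*The sum of the prices.* Let $u_0,\dots,u_L$ be the search path of $x$. Let $s_i$ be the size of the region of $u_i$, and $d_i$ the value of $d$, when $u_i$ was last built. For $i<L$, let $p_i$ be the price at $u_i$ of the position of $x$ in the evolutionary tree of that time, and put $m_i=s_i2^{-p_i/\gamma}$. Since $p_i\le d_i$, inequality (5) gives $m_i\ge s_i/d_i^4$.

The vertex $u_{i+1}$ was built no earlier than $u_i$, and in between, fewer than $s_i/(d_i^4\log^2s_i)$ species entered the region of $u_i$. Definition 2 and $s_i\ge16$ give
$$s_{i+1}\le\tfrac23s_i,\qquad s_{i+1}\le1+m_i\Bigl(1+\frac1{\log^2s_i}\Bigr).$$
Hence, for $i\le L-2$,
$$p_i=\gamma\log\frac{s_i}{m_i}\le\gamma\log\frac{s_i}{s_{i+1}}+O\Bigl(\frac\gamma{s_{i+1}}+\frac\gamma{\log^2s_i}\Bigr).$$
The first terms telescope. The error terms sum to $O(\gamma)$, because the $s_i$ decrease geometrically. Since $p_{L-1}\le d$, for all coin tosses we have
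$$\sum_{i<L}p_i\le\gamma\log N+O(d).\tag{6}$$
This proves the deterministic bound.

*The randomized case.* Whether a vertex is rebuilt depends only on its own count and those of its ancestors. So the region of $u_i$ and the time it was last built are determined by the input and the coins used at depths less than $i$. Condition on these coins. The coins of the current step at $u_i$ are independent of them.

Let $U_i=1$ if $\alpha=7/15$, the vertex $u_i$ exists and is not a leaf, and $x$ lies in its upper part. Let $U_i=0$ otherwise. The conditional expected charge of $x$ at a non-leaf $u_i$ is $p_i-\frac3{14}U_i$.

Charges equal numbers of experiments except when $x$ reaches the last pair of a Type C step. Suppose this happens at $u_i$, and $u_{i+1}$ is not a leaf. The first experiment of $u_{i+1}$ is covered by the charge at $u_{i+1}$, so we count only the other experiments in the trial procedure. If $U_{i+1}=0$, there is none when $u_{i+1}$ comes first in the trial order, and one when it comes second. If $U_{i+1}=1$, there are at most two. Their expected number exceeds the charged $1/2$ by at most $\frac32U_{i+1}$. If $u_{i+1}$ is a leaf, the excess is at most $3/2$, and this happens at most once.

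The parts of a Type C step do not depend on its coins, and separators are chosen deterministically. Thus, when $u_i$ has Type C, the conditioning already determines $U_{i+1}$. The branch containing $x$ is in the last pair with conditional probability at most $1/7$. The expected excess at $u_i$ is therefore at most $\frac3{14}\mathrm E[U_{i+1}]$, which is the amount added to the price at $u_{i+1}$. So the expected number of experiments is at most $\mathrm E[\sum_ip_i]+O(d)$, and (6) applies.

A search takes constant time per experiment, plus $O(d)$ time at the leaf. □

### 3.2 Reducing the Update Time

We now use search trees only on samples of the species. For a set $A$ of species, let $T[A]$ be the tree they induce. Given a nonempty *sample* $A$ and a position $z$ of $T[A]$, the *bucket* $X_z$ consists of the species outside $A$ whose position in $T[A]$ is $z$. For each nonempty bucket we fix a species $a_z\in A$ below $z$, and call $T[X_z\cup\{a_z\}]$ the *bucket tree*.

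The position of $x$ in $T$ is determined by its position $z$ in $T[A]$ and its position in the bucket tree of $z$. There are three cases.

- If the bucket is empty, $z$ corresponds to a single position of $T$.
- If $z$ is an edge, it represents a path of $T$. The bucket tree is a copy of this path and the subtrees attached to its interior, with $a_z$ standing for the subtree at its lower end.
- If $z$ is a node, the bucket tree is a copy of this node and its branches without sample species, with $a_z$ as an additional child.

**Lemma 6** *Let $K\ge1$ be an integer parameter that never decreases. For $n$ species, a sample of size $\lceil n/K\rceil$ and its bucket trees can be found in time $O(n)$, such that all buckets can be kept below size $2dK$ by splits. A split adds $2d$ species to the sample, and replaces one bucket by new buckets in time $O(dK)$. It can be charged to $dK$ earlier insertions, with no insertion charged twice. Here $d$ and $K$ are the values at the time of the split.*

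*Proof.* Take every $K$th leaf in left-to-right order, starting with the first. The other leaves form gaps of fewer than $K$ consecutive leaves. The bucket of an edge meets at most two gaps, namely those just before and after the sample species below the edge. The bucket of a node meets at most one gap for each child. Each bucket therefore has fewer than $dK$ species. The bucket trees are found by a traversal.

A new species is added to its bucket. When a bucket reaches size $2dK$, we move every $K$th of its species to the sample. This refines only that bucket's position, and the same argument shows that the resulting buckets have fewer than $dK$ species. Since $dK$ never decreases, a bucket receives at least $dK$ insertions between its creation and its split. □

We use two published data structures.

- Cole and Hariharan [4] support insertion of leaves and internal nodes in a tree, and least common ancestor queries, all in worst-case constant time. We keep this structure on all our trees, and name each node by two species whose least common ancestor it is. Positions can then be translated between trees in constant time. Experiments on species already placed in $T$ can be simulated in constant time, so updating our structures requires no real experiments.
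- The structure $\mathcal B$ of Brodal et al. [3, Lemma 6 and Theorem 3] has linear preprocessing time. For $N$ species and degree at most $d$, the experiments and time of a search and the amortized time of an insertion are all $O(d+d\log_dN)$.

**Theorem 1** *Let an evolutionary tree for $n$ species be given. With preprocessing time $O(n)$, it can be maintained online under $m$ insertions in time $O(md\log_d(n+m))$ in either of the following ways, where $N$ is the current number of species.*

1. *Deterministically, with at most $\lfloor d/2\rfloor(\log_{2\lfloor d/2\rfloor}N+O(1))$ experiments for each insertion. Here $d$ is the degree of the final tree, and it need not be known.*
2. *With zero-error randomization and at most $\bar\rho_d\log N+O(d)$ expected experiments for each insertion. Here $d\le n+m$ is a known bound on the degree, and the input is fixed in advance. The time is expected, with unit-cost real arithmetic, logarithms and biased coins.*

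*Proof.* Let $\mathcal S_0$ be the structure of Lemma 5. We define three further structures by Lemma 6. In each, $N$ is its own number of species, while $d$ is common to all of them.

| structure | $K$ | sample kept in | bucket trees kept in |
|---|---|---|---|
| $\mathcal S_1$ | $d^5$ | $\mathcal S_0$ | $\mathcal B$ |
| $\mathcal S_2$ | $d^5\lceil\log(N+1)\rceil^5$ | $\mathcal S_0$ | $\mathcal S_1$ |
| $\mathcal S_3$ | $\lceil\log\log(N+3)\rceil^2$ | $\mathcal S_2$ | $\mathcal S_1$ |

The algorithm uses $\mathcal S_3$. Samples and buckets do not depend on the coins, so every substructure sees an input fixed in advance.

*Experiments.* We claim that each structure searches with at most $\gamma\log N+O(d)$ experiments. In $\mathcal S_1$ the bucket trees have $O(d^6)$ species, so they add only $O(d)$ to the bound of Lemma 5.

In $\mathcal S_2$ and $\mathcal S_3$, let $\kappa(N)$ be the factor of $K$ that depends on $N$. By Lemma 6, the insertion of the $i$th species accounts for at most $2/\kappa(i)$ sample species. Including the initial sample, this gives $|A|=O(N/\kappa(N))$. By (5), the searches in the sample and in one bucket together use at most
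$$\gamma\log|A|+\gamma\log(2dK)+O(d)\le\gamma\log N+O(\gamma\log d)+O(d)=\gamma\log N+O(d)$$
experiments. In all three structures the search time is $O(\tau)$, where $\tau=d+d\log_dN$. Note that $\log N=O(\tau)$.

*Time for $\mathcal S_1$.* Preprocessing takes time $O(N+Nd^{-5}\log^2N)$. An insertion causes amortized $O(d^{-5})$ insertions into the sample. Its amortized time is therefore $O(\tau+\log^5N)$.

*Time for $\mathcal S_2$.* The sample is preprocessed in time $O(N)$, and its updates cost amortized $O(1)$ per insertion. Preprocessing a bucket takes time
$$O(1+d^{-5}\log^2(dK))=O((\log\log N)^2)$$
per species. The total preprocessing time is thus $O(N(\log\log N)^2)$. The amortized insertion time is $O(\tau+\log^5(dK))=O(\tau)$.

*Time for $\mathcal S_3$.* By the choice of $K$, the initial sample is preprocessed in time $O(n)$. A bucket with $b\le2dK$ species is preprocessed in time
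$$O(b+bd^{-5}\log^2b)=O(b+K\log^2(2K))=O(b+\log N).$$
If $b\ge\log N$, we do this when the bucket is formed, in time $O(b)$. Otherwise we wait until the bucket is first searched, and charge $O(\log N)$ to that insertion. The preprocessing time is therefore $O(n)$.

Each insertion causes one insertion into a bucket and amortized $O(1)$ insertions into the sample. Its amortized time is $O(\tau)=O(d\log_d(n+m))$. □

Starting from a single species, Theorem 1 constructs a tree for $n$ species in time $O(nd\log_dn)$. It uses at most $n(\delta_d\log n+O(d))$ experiments, or $n(\bar\rho_d\log n+O(d))$ expected experiments under the assumptions of Part 2.

## 4 Adversary for Inserting Species

When a species $x$ arrives, an online algorithm already knows the tree on the earlier species. Experiments without $x$ give no information, so we need only consider experiments as in Fact 1. Our lower bounds hold even if the algorithm knows $d$.

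Let $q=2\lfloor d/2\rfloor$. The adversary keeps the degree at most $q$, and calls a node *full* if it has $q$ children. For each new species it walks down from the root. On reaching a full node $u$, it declares all $q$ branches of $u$ *live*. It maintains the invariant that all positions in live branches are consistent with its answers. An experiment at a node $v$ is answered as follows.

1. If $v=u$, the answer is "neither" and the tested branches cease to be live. The exception is when they are the only two live branches. In that case the answer identifies one of them, and only that one stays live.
2. If $v$ lies in a live branch, the answer is "up" and that branch ceases to be live.
3. Otherwise all positions in live branches give the same outcome, and this is the answer.

When one live branch is left, the adversary moves to the corresponding child of $u$. The walk ends on reaching a leaf or an internal node $w$ that is not full. If $w$ is a leaf, $x$ is placed on the edge above it. Otherwise $x$ becomes a child of $w$. Further experiments are answered according to this position. We call the depth of $w$ the *level* of the insertion.

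**Theorem 2** *Let $d\ge2$ and $n,m\ge1$. For every deterministic online algorithm there are a tree for $n$ species and $m$ insertions, keeping the degree at most $d$, on which the algorithm performs at least*
$$m\lfloor d/2\rfloor\bigl(\log_{2\lfloor d/2\rfloor}(n+m)-4\bigr)$$
*experiments.*

*Proof.* The algorithm cannot stop while two branches are live. An experiment removes at most two live branches, so passing a full node takes at least $\lceil(q-1)/2\rceil=q/2$ experiments. It suffices to show that the levels sum to at least $m(\log_q(n+m)-4)$.

Start with the complete $q$-ary tree of height $\lfloor\log_qn\rfloor$, and replace one leaf by a binary tree to obtain $n$ leaves. Every level is then at least $\log_qn-1$.

The depth of an internal node never changes, and there are at most $q^i$ internal nodes at depth $i$. An insertion of level $i$ creates such a node or adds a child to one, which happens at most $q-1$ times per node. Hence fewer than $q^h$ insertions have level less than $h$. The sum of the levels is therefore also at least
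$$\sum_{h=1}^{\lfloor\log_qm\rfloor}(m-q^h)\ge m(\log_qm-3).$$
Since $\log_q\max\{n,m\}\ge\log_q(n+m)-1$, the theorem follows. □

## 5 Lower Bound Analysis for Randomized Algorithms

We give one input distribution for each term in the maximum defining $\rho_d$. In both lemmas the coins of the algorithm are fixed, and $x$ is inserted into a tree with $N$ species.

In the first distribution, the first species has key 0 and the others have independent uniform keys in $(0,1)$. The tree is the binary caterpillar in which the leaves below each internal node form an initial segment of the key order.

**Lemma 7** *Under the first distribution, inserting $x$ takes at least $\log N$ expected experiments.*

*Proof.* Given the order of the earlier species, $x$ has $N$ equally likely ranks, and they yield distinct trees. An experiment singles out the species with the largest of its three keys. Given the earlier order, it thus has at most two possible outcomes. A binary decision tree distinguishing $N$ equally likely cases has average depth at least $\log N$. □

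In the second distribution, each species is an independent uniform infinite string over $\{1,\dots,d\}$. The tree is the trie of these strings with unary paths contracted, so it has degree at most $d$. Let $g(0)=0$, and for $k\ge1$ let $g(k)=G(k)-1$ and $f(k)=g(k)/k$. Then $f(1)=0$, and $f$ is nondecreasing because the increments of $g$ are nondecreasing. For $k\ge2$,
$$g(k)-g(k-2)\le k,\qquad g(k)-g(k-1)=\lceil k/2\rceil\le k-1.\tag{7}$$

**Lemma 8** *Under the second distribution, inserting $x$ takes at least $f(d)(\log_dN-5)$ expected experiments.*

*Proof.* We may assume $N\ge2$. We reveal the strings of all earlier species, and reveal $x$ gradually. The *state* is a pair $(w,\Sigma)$, where $w$ is a prefix of $x$ and $\Sigma$ is a set of candidates for the next symbol. Given everything revealed, $x$ is uniform among the strings that start with $w$ followed by a symbol of $\Sigma$. Initially $w$ is empty and $\Sigma$ is the whole alphabet. Whenever $\Sigma$ shrinks to one symbol, we append it to $w$ and reset $\Sigma$ to the whole alphabet.

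Define the potential
$$\Phi=(|w|+1)f(d)-f(|\Sigma|).$$
It starts at zero, is unaffected by a reset, and never decreases. It is always at least $|w|f(d)$.

Consider an experiment on $x,a,b$, and let $y$ be the longest common prefix of $a$ and $b$. Its outcome depends only on whether $x$ starts with $y$ and, if so, on whether the next symbol of $x$ is that of $a$, that of $b$, or neither. We show by induction on $|y|-|w|$ that the outcome can be determined with an expected increase of $\Phi$ of at most one. Let $k=|\Sigma|\ge2$.

1. Suppose $y=w$. We reveal the outcome. If $t\le2$ of the two tested symbols lie in $\Sigma$, the expected increase is
$$\frac{g(k)-g(k-t)}k\le1,$$
by (7).

2. Suppose $y$ starts with $w\sigma$ for some $\sigma\in\Sigma$. We reveal whether the next symbol of $x$ is $\sigma$. By (7) this increases $\Phi$ by at most $(k-1)/k$ in expectation. If the symbol is not $\sigma$, the outcome is "up". With probability $1/k$ it is $\sigma$, and we continue with the same experiment from the new state. By induction the total expected increase is at most $(k-1)/k+1/k=1$.

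3. In all other cases the state already determines the outcome, and $\Phi$ does not change.

Summing over the experiments, their expected number is at least the expected final value of $\Phi$.

Let $\ell$ be the length of the longest prefix of $x$ shared by at least two earlier species. We claim that $|w|\ge\ell$ when the algorithm stops. Otherwise, two earlier species $a,b$ start with $w\sigma$ for some $\sigma\in\Sigma$. The state allows $x$ to have another symbol after $w$, which gives $((a,b),x)$. It also allows $x$ to agree with $a$ for longer than $b$ does, which gives $((x,a),b)$. The tree would then not be determined.

It remains to bound $\mathrm E[\ell]$. The number $Y$ of earlier species sharing the first $h$ symbols of $x$ is binomial with parameters $N$ and $d^{-h}$. Therefore
$$\Pr[\ell<h]=\Pr[Y\le1]\le2\,\mathrm E\Bigl[\frac1{Y+1}\Bigr]\le\frac{2d^h}N.$$
Summing $\Pr[\ell\ge h]$ over $1\le h\le\lfloor\log_dN\rfloor$ gives $\mathrm E[\ell]\ge\log_dN-5$. □

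**Theorem 3** *Let $d\ge2$ and $n,m\ge1$. For every zero-error randomized online algorithm there are a tree for $n$ species and a fixed sequence of $m$ insertions, keeping the degree at most $d$, on which the expected number of experiments is at least*
$$m\bigl(\rho_d\log(n+m)-O(d)\bigr).$$

*Proof.* We have $\rho_d=\max\{1,f(d)/\log d\}$ and $f(d)=O(d)$. Use the first distribution if $\rho_d=1$, and the second otherwise. Let the first $n$ species form the initial tree. By Lemmas 7 and 8, for every setting of the coins the expected number of experiments is at least
$$\sum_{i=1}^m\bigl(\rho_d\log(n+i-1)-O(d)\bigr).$$
Since $n+i-1\ge\frac im(n+m-1)$ and $m!\ge(m/e)^m$, this is at least $m(\rho_d\log(n+m)-O(d))$. Averaging over the coins, some fixed input requires at least this many experiments in expectation. □
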